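\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{assumpt}{Assumption}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bz}{\mathcal{B}_0}
\newcommand{\Bo}{\mathcal{B}_1}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\vect}{vec}

\title{A Short Proof of the Corrected Solvability Theorem in Non-smooth Output Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Niu, Astolfi and Scarciotti that characterises, by a non-resonance condition, the solvability of the regulator equations of a single-input single-output linear system driven by non-smooth non-periodic signals. The theorem concerns relative degree zero, or relative degree one with a suitably differentiable reference. Its ``only if'' part is false as stated in May 2025. We prove the ``if'' part of that statement and both parts of the authors' 2026 restatement, in which the output equation is exact and the non-resonance condition has a free initial value. The proof is one constant change of unknowns, which treats both implications and both relative degrees at once. It needs only that the signal generator and its inverse be piecewise continuous. The same computation gives a necessary and sufficient condition for the exact equations at every finite relative degree. Counterexamples show that neither of the two changes to the 2025 statement can be omitted.
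\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{O}{utput} regulation is the task of driving a tracking error to zero when the references and disturbances come from a known generator, the exosystem. The linear theory was built in the 1970s~\cite{Davison,FrancisWonham,Francis}. It rests on the \textit{regulator equations}, which are solvable for every coupling between the plant and the exosystem exactly when no zero of the plant is an eigenvalue of the exosystem. Counterparts of these equations were later found for nonlinear~\cite{IsidoriByrnes}, periodic~\cite{ZhangSerrani}, time-varying~\cite{Ichikawa} and hybrid systems~\cite{MarconiTeel}.

This note concerns signals that need be neither smooth nor periodic. They are described in explicit form by
\begin{equation}\label{equ:gen}
\omega(t)=\Lambda(t)\omega_0,\qquad \Lambda(t)\in\R^{\nu\times\nu},\quad t\ge0 .
\end{equation}
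Building on~\cite{NZS24}, Niu, Astolfi and Scarciotti~\cite{NAS25} developed a regulation theory for such signals. Their designs start from a solution of the regulator equations, whose existence is the subject of their solvability theorem~\cite[Theorem~3]{NAS25}. They restated the theorem in~\cite[Theorems~2 and~3]{NAS26}, with an exact output equation in place of a limit and with a free initial value in the non-resonance condition. The proof in~\cite{NAS26} is the simplest that we know. It handles relative degrees zero and one by separate reductions to the zero dynamics. Three further results, two of them based on the smoothness of iterated integrals, show what regularity a solution requires. In related work, Zha and Zhang~\cite[Theorem~3.1]{ZhaZhang} solve the regulator equations for smooth minimum-phase time-varying plants of any uniform relative degree, with a smooth marginally stable exosystem.

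\textit{Contributions.} We first show that one constant invertible change of the state and the input splits the exact equations into two independent parts (Theorem~\ref{thm:split}). One part is a regularity condition on the data, and the other is the forced zero dynamics. This holds for every single-input single-output (SISO) plant with non-zero transfer function, provided that $\Lambda$ and $\Lambda^{-1}$ are piecewise continuous. The theorem of~\cite{NAS26} follows at once, without its growth hypothesis on $\Lambda$ (Theorem~\ref{thm:main}), and so do the regularity requirements (Corollary~\ref{cor:reg}). We then return to the statement of~\cite{NAS25}. We prove its ``if'' part, and we give a valid equivalence for its limit equations under stabilisability and the growth hypothesis of~\cite{NAS26} (Section~\ref{sec:limit}). Its ``only if'' part is false, as we show by examples (Section~\ref{sec:example}). The error-feedback results of~\cite{NAS25} are not considered.

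The ingredients are known. The unknown $\Pi\Lambda$, the reduction to the zero dynamics and its vectorisation come from~\cite{NAS25,NAS26}. Our state coordinates are those of the Byrnes--Isidori form (see~\cite{BIR}), which is also used in~\cite{ZhaZhang}. Describing zeros by output injection on a quotient space belongs to geometric control theory~\cite{Morse}, and recovering the input from derivatives of the output is classical system inversion~\cite{Silverman}. The simplification comes from combining them so that the plant never has to be put in block form, and only quantities that a solution forces to be differentiable are differentiated.

\textbf{Notation.} The initial time is $0$. The symbols $\otimes$, $\vect$ and $\col$ stand for the Kronecker product, column-wise vectorisation and vertical stacking, and $\mathcal I^{[i]}$ is $i$-fold integration from $0$. A piecewise continuous function has finite one-sided limits, and finitely many discontinuities in each bounded interval. Equations that contain a derivative hold almost everywhere, and all others hold everywhere. Empty matrices are allowed and count as bounded.

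\section{Preliminaries}\label{sec:prelim}
The plant is the SISO system
\begin{equation}\label{equ:plant}
\dot x=Ax+Bu+P\omega,\qquad e=Cx+Du+Q\omega,
\end{equation}
with $x(t)\in\R^n$ and constant real matrices. Its Markov parameters are $h_0=D$ and $h_k=CA^{k-1}B$ for $k\ge1$.

\begin{assumpt}\label{as:gen}
$\Lambda(t)$ is invertible for all $t\ge0$, and $\Lambda$ and $\Lambda^{-1}$ are piecewise continuous.
\end{assumpt}

\begin{assumpt}\label{as:rd}
Some $h_k$ is non-zero.
\end{assumpt}

Assumption~\ref{as:gen} is weaker than Assumption~1 of either~\cite{NAS25} or~\cite{NAS26}. Under Assumption~\ref{as:rd}, the \textit{relative degree} $r$ is the least index with $h_r\ne0$. The theorems of~\cite{NAS25,NAS26} concern $r\le1$.

\subsection{Regulator Equations}
The equations of~\cite{NAS26}, there called quasi-regulator equations, ask for bounded piecewise continuous $\Pi(t)\in\R^{n\times\nu}$ and $\Delta(t)\in\R^{1\times\nu}$ such that
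\begin{subequations}\label{equ:reg}
\begin{align}
\Pi(t)\Lambda(t)&=e^{At}\Pi(0)\Lambda(0)\notag\\
&\quad+\int_0^te^{A(t-\tau)}(P+B\Delta(\tau))\Lambda(\tau)\,d\tau,\label{equ:rega}\\
0&=C\Pi(t)+D\Delta(t)+Q,\label{equ:regb}
\end{align}
\end{subequations}
for all $t\ge0$. We call~\eqref{equ:reg} \textit{solvable} if such a pair exists.

Let $\Bz$ consist of the piecewise continuous matrix functions $X$ with $\nu$ columns for which $X\Lambda^{-1}$ is bounded. Let $\Bo$ consist of those $X\in\Bz$ that are indefinite integrals of some $\dot X\in\Bz$. Both classes are closed under sums and under left multiplication by constant matrices. Put $\Psi=\Pi\Lambda$ and $U=\Delta\Lambda$. By variation of constants, \eqref{equ:reg} is solvable if and only if the residuals
\begin{equation}\label{equ:res}
\begin{aligned}
R&:=\dot\Psi-A\Psi-BU-P\Lambda,\\
E&:=C\Psi+DU+Q\Lambda
\end{aligned}
\end{equation}
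vanish for some $\Psi\in\Bo$ and $U\in\Bz$.

\subsection{Zero Dynamics and Non-resonance}
Let $\mathcal S=\operatorname{span}\{A^jB:0\le j<r\}$. If $v=\sum_{j=0}^dc_jA^jB$ with $d<r$ and $c_d\ne0$, then $CA^{r-1-d}v=c_dh_r\ne0$. Hence $\dim\mathcal S=r$ and, for a fixed $L\in\R^{(n-r)\times n}$ with kernel $\mathcal S$, the square matrix
\[
T:=\col(L,C,CA,\dots,CA^{r-1})
\]
is invertible. When $r=0$ we take $T=L=I_n$.

Put $H=A^rB/h_r$. The matrix $A-HC$ sends each of the vectors $B,\dots,A^{r-1}B$ to the next one and the last to zero, so it leaves $\mathcal S$ invariant. Also $B-HD\in\mathcal S$, since this vector is $0$ when $r=0$ and $B$ otherwise. Therefore
\begin{equation}\label{equ:Az}
L(A-HC)=A_zL,\qquad L(B-HD)=0,
\end{equation}
for a unique $A_z\in\R^{(n-r)\times(n-r)}$.

\begin{remark}
In~\cite{NAS25,NAS26}, $A_z$ is introduced through its eigenvalues, the zeros of the plant. The matrix used in their proofs is the one in~\eqref{equ:Az}. For $r=0$ it is $A-BD^{-1}C$. For $r=1$ it is the block $A_{11}$ in $LA=A_{11}L+A_{12}C$: multiplying by $B$ gives $A_{12}=LH$, and so $A_{11}=A_z$.
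\end{remark}

\begin{define}[Non-resonance~\cite{NAS26}]\label{def:nr}
Systems~\eqref{equ:gen} and~\eqref{equ:plant} are \textit{non-resonant} if
\begin{equation}\label{equ:Omega}
\Omega(t)=M(t,0)\Omega(0)+\int_0^tM(t,\tau)\,d\tau
\end{equation}
is bounded for some choice of the square matrix $\Omega(0)$, where $M(t,\tau)=(\Lambda(\tau)\Lambda(t)^{-1})^\top\otimes e^{A_z(t-\tau)}$.
\end{define}

\begin{lem}\label{lem:nr}
Suppose Assumptions~\ref{as:gen} and~\ref{as:rd} hold. The systems are non-resonant if and only if
\begin{equation}\label{equ:zd}
\dot Z=A_zZ+G\Lambda
\end{equation}
has a solution $Z\in\Bo$ for every $G\in\R^{(n-r)\times\nu}$.
\end{lem}
\begin{proof}
A solution of~\eqref{equ:zd} lies in $\Bo$ exactly when $z=\vect(Z\Lambda^{-1})$ is bounded. By variation of constants,
\[
z(t)=M(t,0)z(0)+\int_0^tM(t,\tau)\,d\tau\,\vect G .
\]
When $\vect G$ is the $j$-th unit vector, this is the $j$-th column of~\eqref{equ:Omega}, with a free initial value. So non-resonance means that~\eqref{equ:zd} has a solution in $\Bo$ for each $G$ in a basis. By linearity this is the same as for every $G$.
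\end{proof}

\section{Solvability of the Regulator Equations}\label{sec:solv}
In this section we solve~\eqref{equ:reg} for a given pair $(P,Q)$ and then let the pair vary. We begin with the regularity that the data must have.

\begin{define}[Admissible Pair]\label{def:adm}
The pair $(P,Q)$ is \textit{admissible} if there are row functions $W_0,\dots,W_{r-1}\in\Bo$ and $W_r\in\Bz$ such that
\begin{equation}\label{equ:W}
W_0=Q\Lambda,\quad W_{k+1}=\dot W_k+CA^kP\Lambda\quad(0\le k<r).
\end{equation}
\end{define}

For $r=0$ every pair is admissible. For $r=1$ admissibility means $Q\Lambda\in\Bo$, that is, $Q\Lambda$ is continuous and piecewise continuously differentiable, with $\frac{d}{dt}(Q\Lambda)\Lambda^{-1}$ bounded. This is Assumption~3 of~\cite{NAS25} and Assumption~2 of~\cite{NAS26}.

\begin{thm}\label{thm:split}
Suppose Assumptions~\ref{as:gen} and~\ref{as:rd} hold. Equations~\eqref{equ:reg} are solvable for a given pair $(P,Q)$ if and only if the pair is admissible and~\eqref{equ:zd} has a solution in $\Bo$ for $G=L(P-HQ)$.
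\end{thm}
\begin{proof}
Replace the unknowns $(\Psi,U)$ by
\begin{equation}\label{equ:change}
Z=L\Psi,\quad W_k=-CA^k\Psi-h_kU\quad(0\le k\le r).
\end{equation}
This constant linear map has the inverse
\begin{equation}\label{equ:inverse}
\begin{aligned}
\Psi&=T^{-1}\col(Z,-W_0,\dots,-W_{r-1}),\\
U&=-(CA^r\Psi+W_r)/h_r .
\end{aligned}
\end{equation}
Thus $\Psi\in\Bo$ and $U\in\Bz$ if and only if $Z,W_0,\dots,W_{r-1}\in\Bo$ and $W_r\in\Bz$. By~\eqref{equ:Az} and~\eqref{equ:change}, the residuals~\eqref{equ:res} satisfy
\begin{subequations}\label{equ:key}
\begin{align}
E&=Q\Lambda-W_0,\\
CA^kR&=W_{k+1}-\dot W_k-CA^kP\Lambda,\\
L(R+HE)&=\dot Z-A_zZ-G\Lambda,\label{equ:keyc}
\end{align}
\end{subequations}
where $0\le k<r$. The left-hand sides all vanish if and only if $E=0$ and $TR=0$, that is, $E=0$ and $R=0$. The right-hand sides all vanish if and only if~\eqref{equ:W} and~\eqref{equ:zd} hold. These two conditions share no unknown, which proves the claim.
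\end{proof}

The solvability theorem now follows.

\begin{thm}[Niu, Astolfi and Scarciotti~\cite{NAS26}]\label{thm:main}
Suppose Assumption~\ref{as:gen} holds, and let $Q$ and the plant satisfy one of the following.
\begin{itemize}
\item $D\ne0$.
\item $D=0$, $CB\ne0$ and $Q\Lambda\in\Bo$.
\end{itemize}
Then~\eqref{equ:reg} is solvable for every $P$ if and only if systems~\eqref{equ:gen} and~\eqref{equ:plant} are non-resonant.
\end{thm}
\begin{proof}
The pair $(P,Q)$ is admissible for every $P$. Since $L$ has full row rank, $G=L(P-HQ)$ takes every value as $P$ varies. Apply Theorem~\ref{thm:split} and Lemma~\ref{lem:nr}.
\end{proof}

The equivalence holds for each permitted $Q$ separately. It therefore also holds when solvability is required for all permitted $Q$, as in~\cite{NAS26}. Theorem~\ref{thm:split} settles the higher relative degrees as well.

\begin{corol}\label{cor:all}
Suppose Assumptions~\ref{as:gen} and~\ref{as:rd} hold. Equations~\eqref{equ:reg} are solvable for every admissible pair if and only if systems~\eqref{equ:gen} and~\eqref{equ:plant} are non-resonant.
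\end{corol}
\begin{proof}
As before, it suffices that every $G$ arise from an admissible pair. Take $Q=0$, $P=T^{-1}\col(G,0)$ and all $W_k=0$.
\end{proof}

For plants with a relative degree, it also yields the necessary conditions of~\cite[Theorem~1 and Proposition~1]{NAS26}.

\begin{corol}\label{cor:reg}
Suppose Assumptions~\ref{as:gen} and~\ref{as:rd} hold, $D=0$, and~\eqref{equ:reg} is solvable for $(P,Q)$. Then $Q\Lambda\in\Bo$, so $Q\Lambda$ is locally Lipschitz, and
\[
V_n:=Q\Lambda+\sum_{i=1}^n\mathcal I^{[i]}[CA^{i-1}P\Lambda]
\]
is $r-1$ times continuously differentiable.
\end{corol}
\begin{proof}
The pair is admissible and $r\ge1$, so $Q\Lambda=W_0\in\Bo$. For $k<r$ the functions $F_k=W_k+\sum_{i=k+1}^n\mathcal I^{[i-k]}[CA^{i-1}P\Lambda]$ are continuous. Moreover $F_0=V_n$ and, by~\eqref{equ:W}, $F_k$ is an indefinite integral of $F_{k+1}$ for $k<r-1$.
\end{proof}

Taking $P=0$ shows that, when $D=0$ and $\Lambda$ is not continuously differentiable, solvability for all $P$ and $Q$ forces $r=1$. In this sense the hypotheses of Theorem~\ref{thm:main} are necessary.

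\begin{remark}
Formula~\eqref{equ:inverse} gives the solutions $\Pi=\Psi\Lambda^{-1}$ and $\Delta=U\Lambda^{-1}$. If $A+BK$ is Hurwitz, the feedback $u=Kx+(\Delta-K\Pi)\omega$ of~\cite{NAS25} then achieves regulation. Indeed, $\tilde x=x-\Psi\omega_0$ satisfies $\dot{\tilde x}=(A+BK)\tilde x$ and $e=(C+DK)\tilde x$.
\end{remark}

\section{Regulator Equations with a Limit}\label{sec:limit}
We now turn to the formulation of~\cite{NAS25}, in which $\Lambda(0)=I_\nu$ and~\eqref{equ:regb} is weakened to
\begin{equation}\label{equ:lim}
\lim_{t\to+\infty}\bigl(C\Pi(t)+D\Delta(t)+Q\bigr)=0 .
\end{equation}
We call~\eqref{equ:rega} and~\eqref{equ:lim} the \textit{limit equations}. Theorem~3 of~\cite{NAS25} assumes, beyond Assumption~\ref{as:gen}, that $\Lambda^{-1}$ is bounded and that $(A,B)$ is stabilisable. It asserts that the limit equations have a bounded piecewise continuous solution for all $P$ and $Q$ if and only if~\eqref{equ:Omega} is bounded for $\Omega(0)=0$ and one of the two cases of Theorem~\ref{thm:main} holds.

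The ``if'' part follows from Theorem~\ref{thm:main}, because $\Omega(0)=0$ is allowed in Definition~\ref{def:nr} and~\eqref{equ:regb} implies~\eqref{equ:lim}. The ``only if'' part fails, by Examples~\ref{ex:init} and~\ref{ex:lim} below. Under the growth hypothesis of~\cite{NAS26}, the effect of the limit is exactly to allow a vanishing perturbation of $G$.

\begin{prop}\label{prop:lim}
Suppose Assumptions~\ref{as:gen} and~\ref{as:rd} hold, $(A,B)$ is stabilisable, and $\|\Lambda(\tau)\Lambda(t)^{-1}\|\le c$ for some $c$ and all $t\ge\tau\ge0$. Let $(P,Q)$ be admissible and $G=L(P-HQ)$. The limit equations have a bounded piecewise continuous solution if and only if
\[
\dot Z=A_zZ+(G+N(t))\Lambda
\]
has a solution in $\Bo$ for some piecewise continuous $N$ that tends to zero as $t\to+\infty$.
\end{prop}
\begin{proof}
The limit equations say that $R=0$ and $E\Lambda^{-1}\to0$.

\textit{Necessity:} Use~\eqref{equ:keyc} and take $N=LHE\Lambda^{-1}$.

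\textit{Sufficiency:} Let $P_N=T^{-1}\col(N,0)$. Replacing $P$ by $P+P_N(t)$ leaves~\eqref{equ:W} unchanged and turns $G$ into $G+N$. The proof of Theorem~\ref{thm:split} does not use that $P$ is constant. It therefore gives $\Psi\in\Bo$ and $U\in\Bz$ whose residuals, for the original $P$, are $R=P_N\Lambda$ and $E=0$. Choose $K$ with $A_c=A+BK$ Hurwitz, and let $\dot X=A_cX+P_N\Lambda$ with $X(0)=0$. Then
\[
\|X(t)\Lambda(t)^{-1}\|\le c\int_0^t\|e^{A_c(t-\tau)}\|\,\|P_N(\tau)\|\,d\tau ,
\]
which is bounded and tends to zero. Thus $X\in\Bo$. The pair $(\Psi-X,\,U-KX)$ has residuals $R=0$ and $E=-(C+DK)X$, so it solves the limit equations.
\end{proof}

\section{Illustrative Examples}\label{sec:example}
In all three examples the plant is controllable and observable, and $\Lambda$ and $\Lambda^{-1}$ are bounded. We write $q(t)=(-1)^{\lfloor t\rfloor}$ for a square wave and $p(t)=\int_0^tq(\tau)\,d\tau\in[0,1]$ for the corresponding triangular wave.

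\begin{example}[The initial value must be free]\label{ex:init}
Let $\nu=1$, $\Lambda\equiv1$, $D=0$ and
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
C=\begin{bmatrix}-1&1\end{bmatrix}.
\]
The transfer function is $(s-1)/s^2$, so $r=1$ and $A_z=1$. For all $P=\col(P_1,P_2)$ and $Q$, the constants $\Pi=\col(Q-P_1,-P_1)$ and $\Delta=-P_2$ solve~\eqref{equ:reg}, and hence the limit equations. Yet $\Omega(0)=0$ gives $\Omega(t)=e^t-1$. This refutes the ``only if'' part of~\cite[Theorem~3]{NAS25}. The choice $\Omega(0)=-1$ gives $\Omega\equiv-1$, in agreement with Theorem~\ref{thm:main}. Selecting the bounded solution of unstable zero dynamics in this way is the idea of stable inversion~\cite{DCP}.
\end{example}

\begin{example}[The output equation must be exact]\label{ex:lim}
Let $n=\nu=1$, $A=C=-1$, $B=D=1$ and
\[
\Lambda(t)=q(t)+\frac{t}{1+t^2}.
\]
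Then $1/2\le|\Lambda|\le3/2$, $A_z=0$ and $G=P-Q$. The bounded functions $\Psi=Gp$ and $U=Gq+Gp-P\Lambda$ give $R=0$ and $E=-Gt/(1+t^2)$. So the limit equations are solvable for all $P$ and $Q$. However,
\[
\Omega(t)=\frac{\Omega(0)+p(t)+\frac12\log(1+t^2)}{\Lambda(t)}
\]
is unbounded for every $\Omega(0)$. Freeing the initial value alone therefore does not repair the statement of~\cite{NAS25}.
\end{example}

\begin{example}[Relative degree two with non-smooth data]
Take $A$, $B$ and $D$ from Example~\ref{ex:init}, with $C=[\,1\;\;0\,]$, $Q=[\,0\;\;0\;\;{-1}\,]$ and
\[
\Lambda=\begin{bmatrix}1&0&0\\q&1&0\\p&0&1\end{bmatrix},\qquad
P=\begin{bmatrix}0&1&0\\0&0&0\end{bmatrix}.
\]
Here $r=n=2$, so~\eqref{equ:zd} is empty. The function $Q\Lambda$ has corners and $P\Lambda$ has jumps, but they cancel in~\eqref{equ:W}, which gives $W_0=-[\,p\;\;0\;\;1\,]$, $W_1=[\,0\;\;1\;\;0\,]$ and $W_2=0$. By Theorem~\ref{thm:split}, equations~\eqref{equ:reg} are solvable, with $\Psi=-\col(W_0,W_1)$ and $U=0$. The sufficient conditions of~\cite{NAS25,NAS26} do not cover this case.
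\end{example}

\section{Conclusion}
For a SISO plant with non-zero transfer function, and a generator that is piecewise continuous together with its inverse, one constant change of unknowns splits the exact regulator equations into a regularity condition and the forced zero dynamics. This proves the solvability theorem in its corrected form~\cite{NAS26} and extends it, for admissible data, to every relative degree. Of the original statement~\cite{NAS25}, the ``if'' part follows and the ``only if'' part is false.

\end{document}
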